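# Pruning and Pigeonholes for ILP Modulo Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The logic Δ of Manolios, Papavasileiou, and Riedewald adds explicitly listed symbolic tables, selection, cross product, and union to quantifier-free linear integer arithmetic. Their main theorem states that satisfiability for its existential fragment is NP-complete. We give a direct proof. A satisfiable formula has a small model, by the pigeonhole principle, and an existential formula can be checked by keeping one entry of each table. The proof uses no fresh variables, no intermediate logic, and no result from integer programming. The same small models give NP-completeness for each fixed bound on the rank of formulas. They also show that satisfiability for all of Δ is PSPACE-complete, which improves the original NEXPTIME upper bound.

## I. Introduction

Manolios, Papavasileiou, and Riedewald [1] introduced Δ to combine database queries with quantifier-free Linear Integer Arithmetic (QFLIA). Their solver is designed for the existential fragment ∃Δ, in which non-emptiness tests occur only positively. The central complexity result of their paper is that satisfiability for this fragment is NP-complete [1, Theorem 4].

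The only earlier proof that we know is theirs. It introduces rows of fresh witness variables, rewrites table expressions into conditional membership constraints, abstracts table entries by further variables, and expands the constraints into QFLIA. It then appeals to the fact that QFLIA is in NP, which rests on a separate theorem about small solutions of integer programs.

We work with the original formula and its original variables. Our certificate consists of a small model, one entry of each input table, and one operand of each union. A single induction shows that these choices suffice. A single use of the pigeonhole principle shows that the model can be taken small. The only results that we import are the NP-hardness of propositional satisfiability [2] and, for unrestricted Δ, the PSPACE-hardness of deciding quantified Boolean formulas [3].

The bound on models holds for all of Δ, so it also yields the other three theorems of [1]. It further closes the gap left there between PSPACE-hardness and membership in NEXPTIME.

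**Paper Structure:** Section II shows both ideas on an example. Section III defines Δ and bounds its models. Section IV proves the main theorem, and Section V treats the remaining complexity results. Section VI credits earlier work, and Section VII concludes.

## II. Motivating Example

Write $\exists\!\exists D$ for "table $D$ has a row", and $\langle\sigma\,x:G:D\rangle$ for the rows $x$ of $D$ that satisfy $G$. The formula

$$\exists\!\exists\big\langle\sigma\,x:\ \exists\!\exists\langle\sigma\,y: y=z_2:\{x+x,\ 7\}\rangle\ :\ \{z_1,\ z_1+1\}\cup\{0\}\big\rangle$$

holds at $(z_1,z_2)=(999,2000)$. To confirm this, keep only the entries $z_1+1$ and $x+x$. No search remains, and the formula comes down to $2z_1+2=z_2$.

This model is larger than necessary. The short integer vector $(1,2)$ points in almost the same direction, and subtracting it gives the smaller model $(998,1998)$. We will see that every sufficiently large model can be shortened in this way.

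## III. The Logic Δ

The formulas, tables, and terms of Δ are as follows [1]:

$$\begin{aligned}
F&::=T_1\le T_2\ \mid\ \exists\!\exists D\ \mid\ \neg F\ \mid\ F_1\vee F_2\\
D&::=\{T_1,\dots,T_l\}\ \mid\ \langle\sigma\,x:F:D\rangle\ \mid\ D_1\times D_2\ \mid\ D_1\cup D_2\\
T&::=(T_1,T_2)\ \mid\ \mathsf{left}(T)\ \mid\ \mathsf{right}(T)\ \mid\ x\ \mid\ K\ \mid\ K\cdot T\ \mid\ T_1+T_2
\end{aligned}$$

Here $K$ is an integer written in binary. An *input table* $\{T_1,\dots,T_l\}$ has $l\ge1$ entries, which may mention any variable in scope. A selection binds $x$ in its condition only. We write $\operatorname{len}E$ for the length of an expression $E$.

Formulas are well typed. Arithmetic applies to integers, accessors apply to pairs, and all rows of a table have the same type. The free variables $z=(z_1,\dots,z_m)$ are integers. (Typing can be checked in polynomial time by numbering the distinct types, since each syntax node creates at most one.)

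### A. Evaluation

A *form* is an affine function $\ell(z)=b\cdot z+c$ with $b\in\mathbb Z^m$ and $c\in\mathbb Z$. Its *weight* is $\|\ell\|=|b_1|+\dots+|b_m|+|c|$. A *row* is a form or a pair of rows. An *environment* $\rho$ maps the variables in scope to rows. A term $T$ denotes the row $T^\rho$ obtained by substituting $\rho$ and carrying out the operations.

Fix $a\in\mathbb Z^m$. Tables and formulas are evaluated at $a$ by the following rules, with the usual rules for $\neg$ and $\vee$:

$$\begin{aligned}
\{T_1,\dots,T_l\}^\rho&=\{T_1^\rho,\dots,T_l^\rho\}\\
\langle\sigma\,x:G:D\rangle^\rho&=\{r\in D^\rho \mid G^{\rho[x\mapsto r]}\text{ is true}\}\\
(D_1\times D_2)^\rho&=D_1^\rho\times D_2^\rho\\
(D_1\cup D_2)^\rho&=D_1^\rho\cup D_2^\rho\\
(\exists\!\exists D)^\rho\text{ is true}&\iff D^\rho\ne\emptyset\\
(T_1\le T_2)^\rho\text{ is true}&\iff \ell(a)\ge0,\text{ where }\ell=T_2^\rho-T_1^\rho.
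\end{aligned}\tag{1}$$

We call $a$ a *model* of $F$ if $F$ is true in the initial environment, which maps each $z_i$ to the form $z_i$. This is the semantics of [1, Equations 1 and 2]. There each symbolic row carries a guard, and here we retain the rows whose guards hold at $a$.

We say that the last rule *tests* the form $\ell$. Evaluation depends on $a$ only through the outcomes of its tests.

**Lemma 1 (Weights).** *Every form that arises in evaluating a formula of length $n$ has weight at most $2^n$.*

*Proof.* Suppose that all forms in $\rho$ have weight at most $w$, where $w\ge1$. We show by induction that all forms arising in the evaluation of an expression $E$ under $\rho$ have weight at most $2^{\operatorname{len}E}w$.

This holds for variables, and for constants because $|K|\le2^{\operatorname{len}K}$. Multiplication by $K$ contributes a factor of at most $2^{\operatorname{len}K}$. A sum or comparison of terms of lengths $s,t\ge1$ gives weight at most $(2^s+2^t)w\le2^{s+t}w$. In $\langle\sigma\,x:G:D\rangle$, apply the hypothesis first to $D$, and then to $G$ with $2^{\operatorname{len}D}w$ in place of $w$. The other constructs create no forms. The initial environment has $w=1$. ∎

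### B. Small Models

**Lemma 2 (Small Models).** *Let $F$ be a satisfiable Δ formula of length $n$ with $m$ free variables, and let $Q=2^n+2$. Then $F$ has a model $a$ with $\|a\|_\infty<Q^{m+1}$.*

*Proof.* Choose a model $a$ for which $M=\|a\|_\infty$ is least, and suppose that $M\ge Q^{m+1}$.

Cut $[0,1)^m$ into $Q^m$ half-open cubes of side $1/Q$. Two of the vectors $ja/M$, for $j=0,\dots,Q^m$, have their fractional parts in the same cube. Their difference can be written as

$$\delta a=p+\varepsilon,\qquad p\in\mathbb Z^m,\quad \|\varepsilon\|_\infty<\frac1Q,\quad \frac1M\le\delta\le\frac{Q^m}{M}\le\frac1Q.$$

The integer vector $a'=a-p=(1-\delta)a+\varepsilon$ satisfies $\|a'\|_\infty\le M-1+\|\varepsilon\|_\infty<M$.

Let $\ell(z)=b\cdot z+c$ be any form with $\|\ell\|<Q$ and $\ell(a)\ge0$. Then

$$\ell(a')=(1-\delta)\,\ell(a)+\delta c+b\cdot\varepsilon\ \ge\ -\frac{\|\ell\|}{Q}\ >\ -1.\tag{2}$$

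Since $\ell(a')$ is an integer, $\ell(a')\ge0$.

Now let $\ell$ be a form tested in evaluating $F$ at $a$. By Lemma 1, both $\ell$ and $-\ell-1$ have weight less than $Q$. One of them is non-negative at $a$, and hence also at $a'$. Every test therefore has the same outcome at $a'$ as at $a$. Thus $a'$ is a model, contradicting the choice of $a$. ∎

Since $m\le n$, such a model takes $O(n^3)$ bits to write down, however many tests the evaluation performs.

## IV. The Existential Fragment of Δ

An occurrence of a subexpression is *positive* if it lies below an even number of negations, and *negative* otherwise.

**Definition 1 (∃Δ [1]).** The fragment ∃Δ consists of the formulas in which every occurrence of $\exists\!\exists$ is positive.

**Definition 2 (Pruning).** A *pruning* of an expression is obtained by keeping exactly one entry of each input table and replacing each union by one of its operands.

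Every expression has a pruning. Pruning preserves types and does not increase length. Disjoint subexpressions can be pruned independently.

**Lemma 3 (Pruning).** *A vector $a$ is a model of an ∃Δ formula $F$ if and only if it is a model of some pruning of $F$.*

*Proof.* Fix $a$. We prove three statements by simultaneous induction on the subexpressions of $F$, for every environment:

1. A row belongs to a table iff it belongs to some pruning of that table.
2. A positive subformula is true iff some pruning of it is true.
3. A negative subformula is false iff some pruning of it is false.

For input tables and unions, (1) follows from the definition of pruning and the hypothesis. Membership in $D_1\times D_2$ is a conjunction of two conditions, one on each operand. Membership of $r$ in $\langle\sigma\,x:G:D\rangle$ is also such a conjunction: $r\in D^\rho$, and $G$ is true under $\rho[x\mapsto r]$. Here $G$ is positive, because the nearest enclosing $\exists\!\exists$ is. In both cases, apply the hypothesis to the two parts, which are pruned independently.

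An inequality is its own only pruning. Negation exchanges (2) and (3). A disjunction is true iff one operand is true, which gives (2) on pruning the other operand arbitrarily. It is false iff both operands are false, which gives (3) on pruning them independently. Finally, $\exists\!\exists D$ is always positive, and (2) for it follows from (1) for $D$.

The lemma is statement (2) for $F$. ∎

**Theorem 1** ([1, Theorem 4])**.** *Deciding whether an ∃Δ formula has a model is NP-complete.*

*Proof.* For hardness, take a propositional formula and replace its $i$th variable by $1\le z_i$.

For membership, given $F$ of length $n$, guess a vector $a$ within the bound of Lemma 2 and a pruning $P$ of $F$. Accept if $P$ is true at $a$. By Lemmas 2 and 3, some guess succeeds exactly when $F$ is satisfiable.

Every table in $P$ has at most one row, so the rules (1) visit each syntax node at most once. Store a pair as two pointers, so that rows are never copied. Each visit then performs a lookup, a pointer or Boolean operation, or arithmetic on forms. By Lemma 1, the coefficients of these forms have $O(n)$ bits. The check takes polynomial time. ∎

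## V. Beyond the Existential Fragment

Lemma 2 makes no assumption about negation. The remaining upper bounds therefore need only an account of the cost of evaluation.

We carry out the rules (1) by nested loops. A call to a table produces its rows one at a time, possibly with repetitions:

- An input table goes through its entries.
- A union goes through one operand and then the other.
- A product goes through $D_2$ afresh for each row of $D_1$.
- A selection goes through $D$ and passes on the rows that satisfy its condition.

A call to $\exists\!\exists D$ goes through $D$ and records whether a row appeared. Rows are stored with pointers, as before.

### A. Bounded Rank

The *rank* of an expression is defined as in [1]. Inequalities have rank 0, and input tables have rank 1. The operators $\neg$ and $\exists\!\exists$ preserve rank. Disjunction and union take the larger of the two ranks, while product and selection add them. The fragment $k$-Δ consists of the formulas of rank at most $k$.

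**Theorem 2** ([1, Theorem 3])**.** *For each fixed $k\ge0$, deciding whether a $k$-Δ formula has a model is NP-complete.*

*Proof.* The hardness reduction of Theorem 1 produces formulas of rank 0. For membership, guess $a$ within the bound of Lemma 2 and evaluate by nested loops.

Put $B(E)=(\operatorname{len}E)^{\operatorname{rank}E}$. We claim that one call to $E$ calls each formula or table node within it at most $B(E)$ times, and produces at most $B(E)$ rows if $E$ is a table. This is clear for inequalities and input tables, and it is preserved by $\neg$, $\vee$, and $\exists\!\exists$. For products and selections, the bounds multiply and the ranks add. For unions, $B(D_1)+B(D_2)\le B(D_1\cup D_2)$, because tables have rank at least 1.

No subexpression has rank above $k$. So there are at most $n^{k+1}$ calls, each producing at most $n^k$ rows. By Lemma 1, the work per call and per row is polynomial. ∎

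### B. Unrestricted Formulas

**Theorem 3.** *Deciding whether a Δ formula has a model is PSPACE-complete.*

*Proof.* The hardness reduction is that of [1, Theorem 2]. In a quantified Boolean formula, write $\forall$ as $\neg\exists\neg$, replace each atom $x$ by $1\le x$, and replace $\exists x\,G$ by $\exists\!\exists\langle\sigma\,x:G:\{0,1\}\rangle$.

For membership, try each $a$ within the bound of Lemma 2 in turn, evaluating by nested loops. At any moment, each syntax node has at most one unfinished call. That call stores its position, its environment as $O(n)$ pointers, and the $O(n)$ pairs and forms it created for its current row or test. Any other parts of a row belong to the initial environment or to calls that remain suspended while the row is in use. By Lemma 1, the total space is polynomial. ∎

Since PSPACE is contained in NEXPTIME, Theorem 3 implies Theorems 1 and 2 of [1].

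### C. Discussion

The proof in [1] takes for granted that QFLIA is in NP. With the same allowance, Theorem 1 would not need Lemma 2. One would guess a pruning and the outcomes of its at most $n$ tests, leaving a system of at most $n$ linear inequalities in the original variables. Thus pruning replaces the chain of translations, and Inequality (2) replaces the integer programming theory behind it.

Avoiding witness variables also removes a difficulty with large types.

**Example 1.** Let $x_0=z_1$, let $G_d$ be $0\le0$, and for $i=d,\dots,1$ let

$$G_{i-1}=\exists\!\exists\langle\sigma\,x_i:G_i:\{(x_{i-1},x_{i-1})\}\rangle.$$

Then $G_0$ is an ∃Δ formula of length $O(d\log d)$, but $x_d$ has $2^d$ integer components. Taken literally, the reduction of [1] creates a fresh variable for each component. Our evaluation stores $d$ pairs.

This growth does not occur when input tables mention no bound variables, as in the examples of [1]. Theorems 1–3 need no such restriction.

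## VI. Related Work

The logic, its fragments, the statements of Theorems 1 and 2, and the lower bound in Theorem 3 are due to Manolios, Papavasileiou, and Riedewald [1]. Their decomposition also underlies a practical solver, which our proof does not replace. Mohamed et al. [4] study a related theory with filters and products. It has set variables, which Δ lacks, and unrestricted filters make it undecidable.

Guessing witnesses for positive queries is a standard database technique, going back to Chandra and Merlin [5]. Lemma 3 adapts it to nested symbolic tables. Evaluating relational queries in polynomial space is also classical [6].

Small solutions of integer programs were established by Borosh and Treybig [7], von zur Gathen and Sieveking [8], and Papadimitriou [9], using linear algebra and determinant bounds. Given Lemma 1, a bound comparable to that of Lemma 2 also follows from [8]. Dadush et al. [10, Lemma 3.1], following Eisenbrand and Weismantel [11], shorten large solutions by a pigeonhole argument. They first apply the Steinitz rearrangement lemma, and their bound has the number of equations in its exponent. Lemma 2 needs no rearrangement, and its bound does not depend on the number of tests.

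The pigeonhole step in Lemma 2 is Dirichlet's proof of simultaneous approximation. The idea of using such approximations to preserve the signs of all small linear forms is due to Frank and Tardos [12], whose work is the closest to our argument. They combine a sequence of approximations to preserve homogeneous forms. We must preserve constant terms as well, and do so by subtracting one approximation from a least model. We do not know an earlier appearance of this exact argument, although it may be folklore.

## VII. Conclusions and Future Work

NP-completeness for ∃Δ follows from two elementary facts: a large model can be shortened, and a positive query needs only one entry of each table. The first fact also gives the complexity of $k$-Δ and of Δ itself.

Our arguments treat expressions as trees. If tables could be named and reused, different uses might require different entries, and the weight bound would need to be reconsidered. That extension is a natural next case to study.
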